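# Sparsifying Weighted Votes and Set Systems to Size Linear in the Chain Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When base classifiers may abstain, a weighted vote can be decisive on every observation even though its weights differ by exponential factors. Such a vote can be pruned by preserving each tally to within a small relative error $\epsilon$. We prove that, for every 0-1 matrix and all nonnegative column weights, $O(t/\epsilon^2)$ reweighted columns suffice to do so. Here $t$ is the chain length, the order of the largest triangular submatrix with unit diagonal. Every 0-1 matrix has weights that require $t$ columns, and some matrices require $\Omega(t/\epsilon^2)$. This removes all logarithmic factors from the weighted set system sparsification theorem of Brakensiek and Guruswami.

The same method gives a bound for unweighted set systems with a single, necessary, logarithm. It also shows that, for every $0<p\le 2$, a sum of $p$-th powers of absolute values of linear forms on $\mathbb R^N$ can be reduced to $O(N/\epsilon^2)$ terms. For an explicitly given 0-1 matrix, the chain length bound is attained in randomized polynomial time by linear programming. Its proof rounds dual solutions to decision lists and bounds the VC dimension of those lists by Tucker's lemma.

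## 1 Introduction

Suppose that $M$ observations carry labels $y\in\{-1,1\}^M$, and that the outputs of $U$ base classifiers on them form a matrix $H\in\{-1,0,1\}^{M\times U}$, in which a zero is an abstention. A weight vector $\lambda\in\mathbb R^U_+$ classifies observation $i$ by the sign of $H_i\lambda$. Motivated by description length, Goldberg and Eckstein [12] propose choosing $\lambda$ to minimize

$$\sum_{i=1}^M \mathbf I(y_iH_i\lambda<1)+C\|\lambda\|_0, \tag{1}$$

where $\|\lambda\|_0$ counts the nonzero weights. They show that this problem is hard to approximate, and they ask how well voting classifiers can be compressed by efficient methods. Their general guarantee of sparsity comes from linear algebra: a vote can be replaced by one with at most $\operatorname{rank}(H)$ voters [12, Lemma 3.3].

A margin allows further compression. If $y_iH_i\lambda\ge\rho\|\lambda\|_1>0$ for all $i$, then $O(\rho^{-2}\log M)$ voters sampled in proportion to their weights classify the data correctly [20]. See [13, 18] for refinements. This condition, however, measures each decision against the weight of all voters, including those that abstain. We say instead that $\lambda$ has *relative margin* $\rho$ at observation $i$ if

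$$y_iH_i\lambda\ \ge\ \rho\sum_{u=1}^U|H_{iu}|\lambda_u\ >\ 0. \tag{2}$$

For example, a correct ordered list of rules with weights $1,3^{-1},3^{-2},\dots$ has relative margin $1/3$, although its ordinary margin can be exponentially small. Sampling by weight discards almost all of its rules. The integer program of [12] admits such classifiers, as it allows weights as large as $M^{M/2}$.

To preserve (2), it is enough to preserve the total weight voting for each label at each observation, up to a small relative error. These *tallies* are the entries of $F\lambda$, where $F$ is the 0-1 matrix obtained by stacking the positive and negative parts of $H$. We therefore study the following question for a general nonnegative matrix $F$. How few nonzeros can a vector $\mu\ge0$ have if

$$\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda,\qquad (1-\epsilon)F\lambda\le F\mu\le(1+\epsilon)F\lambda\ ? \tag{3}$$

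We call such a $\mu$ an *$\epsilon$-sparsifier* of $\lambda$.

For every 0-1 matrix and fixed $\epsilon$, we determine the answer, in the worst case over $\lambda$, up to a constant factor. It is the *chain length* of $F$ (Theorem 3.1). The chain length never exceeds the rank of $F$ and can be exponentially smaller. The bound has no further dependence on the number of rows, the number of columns or the range of the weights.

## 2 Sparsification background for our formulation

Problem (3) includes much of the theory of sparsification. When rows are the cuts of an $n$-vertex graph and columns are its edges, Benczúr and Karger [5] obtained $O(n\log n/\epsilon^2)$ edges. Batson, Spielman and Srivastava [4] removed the logarithm by a spectral argument that applies to all sums of squares of linear forms. Bounds with logarithmic factors followed for hypergraph cuts [9] and linear codes [14].

Brakensiek and Guruswami [7] then treated arbitrary 0-1 matrices. They showed that the chain length $t$ is a lower bound in the worst case over weights, and that $O(t\log^6U/\epsilon^2)$ columns suffice. For unit weights they proved the same upper bound with $t$ replaced by the order of the largest identity submatrix. Brakensiek, Guruswami and Putterman [8] reduced the overhead in the weighted bound to a polylogarithm of $t/\epsilon$.

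For sums of $p$-th powers, (3) is the problem of embedding an $N$-dimensional subspace of $\ell_p$ into few coordinates. For $0<p<2$, the classical bounds [6, 21, 22, 23] exceed $N/\epsilon^2$ by a factor of at least $\log N$. Reis and Rothvoss [19] recently obtained $O(N/\epsilon^2)$ for $p=1$ by estimating volumes. Related arguments give linear bounds for abelian Cayley graphs, including binary linear codes [3], and for sums of seminorms, including hypergraph cuts [2]. We know of no earlier linear bound for general 0-1 matrices, or for the whole range $0<p\le2$. (The preprints [2, 3, 8] are quoted from memory, and no proof below depends on them.)

Several of our ingredients are borrowed. Repeatedly reweighting by a fractional partial coloring, with geometrically summable errors, is the scheme of Reis and Rothvoss [17, 19]. Finding a partial coloring by maximizing a random linear function is due to Eldan and Singh [11]. The relation between identity submatrices and the VC dimension of unions of rows is used in [7]. Rounding a dual solution to a single Gaussian direction, as in the case $p=2$ of Section 5.3, appears in robust estimation [10].

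Our contribution is the way the linear program is analyzed. If it fails to make progress, its dual solutions correlate with every sign pattern on many columns. We round those solutions into a class of small VC dimension, which cannot have such correlations.

## 3 The sparse reweighting problem

### 3.1 Problem formulation

Throughout, $F$ is nonzero, $0<\epsilon<1$, logarithms are to base 2, and constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Sparse Reweighting**

**Input:** A matrix $F\in\mathbb R_+^{M\times U}$, weights $\lambda\in\mathbb R_+^U$, and a tolerance $\epsilon$.

**Problem:** Find $\mu\ge 0$ satisfying (3) with $\|\mu\|_0$ as small as possible.

Let $s(F,\epsilon)$ be the largest optimal value over all $\lambda$.

For a 0-1 matrix $F$, a *chain* of length $t$ consists of rows $i_1,\dots,i_t$ and columns $u_1,\dots,u_t$ such that

$$F_{i_ku_k}=1\quad\text{for all }k,\qquad F_{i_ku_l}=0\quad\text{for all }l<k. \tag{4}$$

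The *chain length* $t(F)$ is the greatest length of a chain. The *non-redundancy* $d(F)\le t(F)$ is the greatest length of a chain whose off-diagonal entries all vanish.

**Theorem 3.1.** *For every 0-1 matrix $F$,*

$$t(F)\le s(F,\epsilon)=O\big(t(F)/\epsilon^2\big).$$

*Given $F$ explicitly, and rational $\lambda$ and $\epsilon$, a randomized polynomial-time algorithm returns an $\epsilon$-sparsifier, which meets the upper bound with probability at least $1/2$.*

If the weights have bounded range, the smaller parameter $d(F)$ can be used.

**Theorem 3.2.** *Let $F$ be a 0-1 matrix with $U$ columns, let $d=d(F)$, and let $\lambda\in[1,W]^U$. Then $\lambda$ has an $\epsilon$-sparsifier with*

$$O\big(d\log(2WU/d)/\epsilon^2\big)$$

*nonzeros.*

The third result concerns real entries.

**Theorem 3.3.** *Let $0<p\le2$, $a_1,\dots,a_U\in\mathbb R^N$ and $\lambda\in\mathbb R_+^U$. There is a vector $\mu\ge0$, supported in $\operatorname{supp}\lambda$ and having $O(N/\epsilon^2)$ nonzeros, such that for all $x\in\mathbb R^N$,*

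$$(1-\epsilon)\sum_u\lambda_u|\langle a_u,x\rangle|^p\le\sum_u\mu_u|\langle a_u,x\rangle|^p\le(1+\epsilon)\sum_u\lambda_u|\langle a_u,x\rangle|^p .$$

*The implied constant does not depend on $p$.*

The upper bounds are proved in Sections 4 and 5.

### 3.2 Lower bounds

The inequality $s(F,\epsilon)\ge t(F)$ is from [7], and we recall the argument. Take a chain (4) and a number $0<\eta<(1-\epsilon)/8$. Put $\lambda_{u_k}=\eta^k$ and give the other columns weight zero. Row $i_l$ has tally at most $2\eta^l$, so every sparsifier has $\mu_{u_l}\le4\eta^l$. If $\mu_{u_k}=0$, then row $i_k$ has new tally at most $8\eta^{k+1}<(1-\epsilon)\eta^k$, which violates (3).

That graph cuts can require the factor $1/\epsilon^2$ is also known [1]. The following construction shows that the logarithm in Theorem 3.2 can be required at the same time.

**Proposition 3.4.** *For every $\epsilon\le1/10$ and integer $L\ge1$, there is a 0-1 matrix $F$ for which each $\epsilon$-sparsifier of the all-ones vector has at least $L\,d(F)/(800\epsilon^2)$ nonzeros. For $L=1$, the same bound holds with $t(F)$ in place of $d(F)$. For $L\ge\log(1/\epsilon)$, we have $L=\Omega(\log(2U/d(F)))$.*

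*Proof.* Let $k=\lfloor1/(100\epsilon^2)\rfloor\ge1/(200\epsilon^2)$. For each level $j=0,\dots,L-1$ and each pair $(a,b)\in\{1,\dots,k\}^2$, create $2^j$ identical columns. For each level $j$ and each $x,x'\in\{-1,1\}^k$, create a row $(j,x,x')$. It has ones on all lower levels, zeros on all higher levels, and entries $\mathbf I(x_a\ne x'_b)$ on level $j$.

Fix a sparsifier $\mu$ and a level $j$. Let $2^j(1-z_{ab})$ be the total weight that $\mu$ puts on the copies of $(a,b)$ at this level. The original tallies of rows $(j,x,-x')$ and $(j,x,x')$ sum to at most $3\cdot2^jk^2$. Subtracting the errors in these two rows gives

$$\Big|\sum_{a,b}z_{ab}x_ax'_b\Big|\le3\epsilon k^2 .$$

Choose $x'$ uniformly at random, and then choose $x$ to maximize the sum. Let $n_a\le k$ be the number of indices $b$ with $z_{ab}=1$. Khintchine's inequality gives

$$3\epsilon k^2\ \ge\ \sum_a\Big(\tfrac12\sum_bz_{ab}^2\Big)^{1/2}\ \ge\ \frac{\sum_an_a}{\sqrt{2k}} .$$

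Since $\epsilon\sqrt k\le1/10$, we obtain $\sum_an_a\le k^2/2$. Thus $\mu$ uses at least $k^2/2$ columns on each level.

The block formed by the rows and columns of one level has rank at most $2k$ over $\mathbb F_2$, so its chain length is at most $2k$. An identity submatrix of order at least two lies within one such block, because a row of its highest level has ones on all lower levels. Hence $d(F)\le2k$, and $t(F)\le 2k$ when $L=1$. The claims follow from $Lk^2/2\ge 2kL/(800\epsilon^2)$ and $U<2^Lk^2$. $\square$

## 4 Replacing the $L_0$ objective by a random linear objective

In this section $F$ is any nonnegative matrix. Given weights $\lambda$ and row multipliers $w^+,w^-\in\mathbb R^M_+$, write

$$\alpha_u=\lambda_u\sum_iw_i^+F_{iu},\qquad\beta_u=\lambda_u\sum_iw_i^-F_{iu}. \tag{5}$$

For $0<\delta\le1$, call a set $I$ of columns *$\delta$-shattered at $\lambda$* if for every $\sigma\in\{-1,1\}^I$ there are multipliers such that

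$$\alpha_u+\beta_u\le1\quad\text{and}\quad\alpha_u-\beta_u=\delta\sigma_u\qquad\text{for all }u\in I. \tag{6}$$

Subsets of such a set are also $\delta$-shattered at $\lambda$. Let $\dim_\delta(F)$ be the largest size of a set that is $\delta$-shattered at some $\lambda$.

**Theorem 4.1.** *Let $F$ be a nonnegative matrix.*

*(a) For $\epsilon\le1/2$, we have $s(F,\epsilon)\ge\frac12\dim_{2\epsilon}(F)$.*

*(b) Suppose $D\ge1$ and $\dim_\delta(F)\le D/\delta^2$ for all $\delta\in(0,1]$. Then $s(F,\epsilon)\le2^{36}D/\epsilon^2$. On explicit rational input, Algorithm 1 runs in polynomial time without knowing $D$ and always returns an $\epsilon$-sparsifier. With probability at least $1/2$, this sparsifier has at most $2^{37}D/\epsilon^2$ nonzeros.*

We first analyze one linear program, then state the algorithm, and then prove the theorem.

### 4.1 The linear program and its dual

Let $\lambda$ have $m$ nonzeros, and let $G$ consist of the corresponding $m$ columns of $F\operatorname{diag}(\lambda)$. We seek to replace each $\lambda_u$ by $\lambda_u(1+x_u)$, so that $x_u=-1$ deletes column $u$. For $\theta>0$ and $\sigma\in\{-1,1\}^m$, consider

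$$\max\big\{\sigma^\top x\ \big|\ -\theta G\mathbf 1\le Gx\le\theta G\mathbf 1,\ \ -\mathbf 1\le x\le\mathbf 1\big\}. \tag{7}$$

This program is feasible and has value at most $m$. Its dual is

$$\min\big\{\theta(v^++v^-)^\top G\mathbf 1+\|b\|_1\ \big|\ G^\top(v^+-v^-)+b=\sigma,\ \ v^+,v^-\ge0\big\}. \tag{8}$$

**Lemma 4.2.** *Let $m\ge8$ and $0<\theta\le1$. Suppose that no set of more than $m/8$ columns is $(\theta/64)$-shattered at $\lambda$. Then, for at least half of the vectors $\sigma$, every optimal solution of (7) has at least $m/64$ coordinates in $\{-1,1\}$.*

*Proof.* Call $\sigma$ *bad* if some optimal $x$ has fewer such coordinates. For a bad $\sigma$, take such an $x$ and an optimal solution of (8). Put $w^\pm=\theta v^\pm/64$, and define $\alpha,\beta$ by (5). Strong duality gives

$$\sum_u(\alpha_u+\beta_u)=\frac{\theta}{64}(v^++v^-)^\top G\mathbf 1\le\frac m{64}.$$

So at most $m/64$ columns have $\alpha_u+\beta_u>1$. By complementary slackness, $b_u=0$ whenever $|x_u|<1$, and then $\alpha_u-\beta_u=\theta\sigma_u/64$. Therefore (6) holds, with $\delta=\theta/64$, outside a set $E(\sigma)$ of at most $m/32$ columns.

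Suppose that more than half of the vectors $\sigma$ are bad. The entropy bound on binomial sums gives

$$\sum_{k\le m/32}\binom mk\le2^{0.21m},\qquad\sum_{k\le m/8}\binom mk\le2^{0.55m}.$$

By the first inequality, at least $2^{0.79m-1}$ bad vectors share the same set $E$. They have at least

$$2^{0.79m-1-m/32}>2^{0.55m}$$

distinct restrictions to the complement of $E$. By the second inequality and the Sauer–Shelah lemma [24, Section 8.3], these restrictions take every sign pattern on some set $I$ of more than $m/8$ columns. The set $I$ is then $(\theta/64)$-shattered at $\lambda$, a contradiction. $\square$

### 4.2 The pruning algorithm

Algorithm 1 applies (7) repeatedly to the current weights. It keeps a guess $\hat D$ for $D$, and it starts again with a doubled guess whenever a round fails.

**Algorithm 1** Pruning by random linear objectives

```
 1: Input: F, λ, ε
 2: D̂ ← 1, μ ← λ
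 3: while m := ‖μ‖₀ exceeds 2^36 · D̂ / ε² do
 4:    θ ← the least integer power of 2 that is at least 192·√(D̂/m)
 5:    Solve (7) at the weights μ for U independent uniform vectors σ
 6:    if some solution x has at least m/64 coordinates in {−1, 1} then
 7:       Round each x_u to a nearest multiple of 1/m
 8:       Negate x if necessary, so that at least m/128 coordinates are −1
 9:       μ_u ← μ_u (1 + x_u) for all u in the support of μ
10:    else
11:       D̂ ← 2D̂, μ ← λ
12:    end if
13: end while
14: return μ
```

### 4.3 Analysis

*Proof of Theorem 4.1.* (a) Let $I$ be $2\epsilon$-shattered at $\lambda$. We may set the weights outside $I$ to zero, and those in $I$ are positive by (6). Let $\mu$ be an $\epsilon$-sparsifier, and put $z_u=1-\mu_u/\lambda_u$ for $u\in I$. Choose signs with $\sigma_uz_u=|z_u|$, and multipliers satisfying (6). Then

$$2\epsilon\|z\|_1=(w^+-w^-)^\top(F\lambda-F\mu)\le\epsilon\,(w^++w^-)^\top F\lambda\le\epsilon|I| .$$

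Each deleted column contributes 1 to $\|z\|_1$, so at most half of $I$ is deleted.

(b) Consider the successful rounds made with one value of $\hat D$, and let $m_1>\dots>m_k$ be the support sizes at their starts. Round $j$ keeps the weights nonnegative and shrinks the support by a factor of at most $127/128$. Including the rounding in step 7, it changes every tally by a relative amount of at most

$$\eta_j=\theta+1/m_j\le385\sqrt{\hat D/m_j}.$$

Since $m_k>2^{36}\hat D/\epsilon^2$,

$$\sum_j\eta_j\le385\cdot2^{-18}\epsilon\sum_{l\ge0}\Big(\frac{127}{128}\Big)^{l/2}\le385\cdot2^{-18}\cdot256\,\epsilon\le\frac\epsilon2 . \tag{9}$$

Hence $\prod_j(1-\eta_j)\ge1-\epsilon/2$ and $\prod_j(1+\eta_j)\le e^{\epsilon/2}\le1+\epsilon$. So $\mu$ is an $\epsilon$-sparsifier at all times.

Now suppose $\hat D\ge D$. In each round we have $m\ge8$, $\theta<1$ and

$$\dim_{\theta/64}(F)\le\hat D(64/\theta)^2\le m/9 .$$

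By Lemma 4.2, at least half of the vectors $\sigma$ succeed. Taking $\hat D=D$ and a successful $\sigma$ in every round proves the bound on $s(F,\epsilon)$.

In the algorithm, the first guess with $\hat D\ge D$ is less than $2D$. It is used for at most $U$ rounds, each of which fails with probability at most $2^{-U}$. It is therefore abandoned with probability at most $U2^{-U}\le1/2$.

Finally, there are $O(\log U)$ guesses and $O(\log U)$ rounds per guess. Each round multiplies the weights by rationals of $O(\log U)$ bits. All the linear programs thus have polynomial encoding length. $\square$

Together, the two parts show that Algorithm 1 attains $O(D/\epsilon^2)$ on any explicit nonnegative matrix for which $s(F,\epsilon)\le D/\epsilon^2$ holds for all $\epsilon$, however that bound was proved.

## 5 Bounding the size of shattered sets

We use the standard Rademacher bound for VC classes [24, Section 8.3]. There is an absolute constant $C_0$ such that, if $\mathcal G$ is a nonempty subset of $\{0,1\}^I$ or $\{-1,1\}^I$ with VC dimension at most $v$, where $v\ge1$, then for uniform $\sigma\in\{-1,1\}^I$,

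$$\mathbb E_\sigma\max_{g\in\mathcal G}\sum_{u\in I}\sigma_ug_u\le C_0\sqrt{v|I|}. \tag{10}$$

In each of the three cases below, we round the multipliers in (6) to random members of such a class.

### 5.1 Arbitrary weights and decision lists

Theorem 3.1 follows from Theorem 4.1, the lower bound in Section 3.2, and the next result.

**Theorem 5.1.** *For every 0-1 matrix $F$ and every $\delta\in(0,1]$, we have $\dim_\delta(F)\le2C_0^2\,t(F)/\delta^2$.*

We need two lemmas. The first relies on the following form of Tucker's lemma [16].

**Tucker's lemma.** *Let $I$ be a finite set and let $1\le k<|I|$. Give each ordered pair $(A,B)$ of disjoint subsets of $I$, not both empty, a label $\ell(A,B)\in\{\pm1,\dots,\pm k\}$, with $\ell(B,A)=-\ell(A,B)$. Then there are two pairs with $A\subseteq A'$, $B\subseteq B'$ and $\ell(A,B)=-\ell(A',B')$.*

For a set $A$ of columns, let $R(A)$ be the set of rows that have a one in some column of $A$. Lindström [15] showed by linear algebra that any $M+1$ columns contain two disjoint subsets, not both empty, that cover the same rows. We need a version in terms of the chain length.

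**Lemma 5.2.** *Every set $I$ of more than $2t(F)$ columns contains disjoint subsets $A$ and $B$, not both empty, with $R(A)=R(B)$.*

*Proof.* Let $h(A)$ be the greatest length of a chain whose columns lie in $A$. The function $h$ is monotone and at most $t(F)$. Moreover,

$$A\subseteq A'\ \text{ and }\ h(A)=h(A')\quad\Longrightarrow\quad R(A)=R(A'). \tag{11}$$

Indeed, a row $i\in R(A')\setminus R(A)$ vanishes on $A$ and has a one in some column $u\in A'$. Appending $i$ and $u$ to a longest chain in $A$ would give a longer chain in $A'$.

Suppose that $R(A)\ne R(B)$ for every pair in question. Fix a total order $\succ$ on sets of rows, and define

$$\ell(A,B)=\begin{cases}+\big(h(A)+h(B)\big)&\text{if }R(A)\succ R(B),\\-\big(h(A)+h(B)\big)&\text{otherwise.}\end{cases}$$

At least one of $R(A)$ and $R(B)$ is nonempty, so $1\le|\ell(A,B)|\le2t(F)<|I|$. Exchanging $A$ and $B$ negates the label.

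Tucker's lemma gives pairs with $A\subseteq A'$, $B\subseteq B'$ and opposite labels. The labels have equal absolute values, so monotonicity gives $h(A)=h(A')$ and $h(B)=h(B')$. By (11), $R(A)=R(A')$ and $R(B)=R(B')$. The two labels then have the same sign, a contradiction. $\square$

A *decision list* for a set $I$ of columns is a sequence of pairs $(i,b)$, each consisting of a row and a sign, such that every column of $I$ has a one in some listed row. It colors $u\in I$ with the sign of the first pair for which $F_{iu}=1$. Thus the rows act as rules and the columns are the objects being classified. Let $\mathcal D_I\subseteq\{-1,1\}^I$ be the set of color vectors that arise in this way.

**Lemma 5.3.** *If the columns in $I$ are nonzero, then $\mathcal D_I$ has VC dimension at most $2t(F)$.*

*Proof.* In any subset of $I$ with more than $2t(F)$ elements, take $A$ and $B$ from Lemma 5.2. The set $R(A)=R(B)$ is nonempty because the columns are nonzero. In any decision list, consider the first pair whose row belongs to this set. That row has a one in some $u\in A$ and in some $v\in B$, and all earlier rows vanish on $A\cup B$. Hence $u$ and $v$ receive the same color. No list can color $A$ positively and $B$ negatively. $\square$

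*Proof of Theorem 5.1.* Let $I$ be $\delta$-shattered at $\lambda$. Fix $\sigma\in\{-1,1\}^I$ and multipliers satisfying (6). For each row $i$ and sign $b$ with $w_i^b>0$, draw an independent exponential time with rate $w_i^b$. List the pairs $(i,b)$ in order of increasing time.

Since $\alpha_u+\beta_u\ge\delta>0$ on $I$, every column of $I$ has a one in a listed row. The list therefore defines a random $g\in\mathcal D_I$. Among the pairs with $F_{iu}=1$, each comes first with probability proportional to its rate. As $F$ is a 0-1 matrix,

$$\mathbb E\,g_u=\frac{\sum_i(w_i^+-w_i^-)F_{iu}}{\sum_i(w_i^++w_i^-)F_{iu}}=\frac{\alpha_u-\beta_u}{\alpha_u+\beta_u}.$$

The weight $\lambda_u$ cancels in this ratio, which is why the range of the weights costs nothing. By (6), $\sigma_u\mathbb E\,g_u\ge\delta$. Thus

$$\max_{g\in\mathcal D_I}\sum_{u\in I}\sigma_ug_u\ge\delta|I|\qquad\text{for every }\sigma .$$

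The class $\mathcal D_I$ does not depend on $\sigma$. Averaging over $\sigma$ and applying (10) and Lemma 5.3 gives $\delta|I|\le C_0\sqrt{2t(F)|I|}$. $\square$

### 5.2 Weights of bounded range

**Lemma 5.4.** *Let $F$ be a 0-1 matrix, and let the nonzero entries of $\lambda$ lie in $L$ intervals of the form $[2^j,2^{j+1})$. Then every set that is $\delta$-shattered at $\lambda$ has size at most $16e^2C_0^2\,L\,d(F)/\delta^2$.*

*Proof.* It suffices to treat a shattered set $I$ whose weights lie in one interval $[2^j,2^{j+1})$. Let $\mathcal G\subseteq\{0,1\}^I$ consist of the coordinatewise disjunctions of sets of rows. If $\mathcal G$ takes all patterns on $J\subseteq I$, then for each $u\in J$ some single row is one at $u$ and zero on the rest of $J$. So $\mathcal G$ has VC dimension at most $d(F)$.

Fix $\sigma$ and multipliers satisfying (6). Form $g^\pm\in\mathcal G$ by including each row $i$ independently with probability $1-\exp(-2^jw_i^\pm)$. With $\kappa_u=2^j/\lambda_u\in(1/2,1]$, the mean value theorem and (6) give

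$$\sigma_u\,\mathbb E(g_u^+-g_u^-)=\sigma_u\big(e^{-\kappa_u\beta_u}-e^{-\kappa_u\alpha_u}\big)\ge\frac{\delta}{2e}.$$

Sum over $u$, average over $\sigma$, and apply (10) to both $\sigma$ and $-\sigma$. This yields $\delta|I|/(2e)\le2C_0\sqrt{d(F)|I|}$. $\square$

*Proof of Theorem 3.2.* If $U\le d/\epsilon^2$, take $\mu=\lambda$. Otherwise $1/\epsilon\le U/d$. Perform the rounds of Algorithm 1 with the fixed value $\hat D=C_1d\log(2WU/d)$, where $C_1\ge1$ is a constant to be chosen. After each round, also set to zero every weight below $\epsilon/4$.

Rounds occur only while $m>d$, so at most $k=\lceil1+128\ln(U/d)\rceil$ of them can succeed. Each at most doubles a weight. All nonzero weights therefore stay in $[\epsilon/4,\,2^kW]$, which meets $L=O(\log(2WU/d))$ dyadic intervals. This bound does not depend on $C_1$.

For large enough $C_1$, Lemma 5.4 shows that every set $\delta$-shattered at the current weights has size at most $\hat D/\delta^2$. Lemma 4.2 then supplies a successful $\sigma$ in each round, and we finish with $O(\hat D/\epsilon^2)$ nonzeros.

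Estimate (9) still holds. Each column is set to zero at most once, and its original weight was at least 1. The extra deletions therefore remove a total of at most $(\epsilon/4)F\lambda$ from the tallies. It follows that

$$(1-\epsilon/2-\epsilon/4)F\lambda\le F\mu\le(1+\epsilon)F\lambda .\qquad\square$$

### 5.3 Powers of linear forms

For $0<p\le2$, let $S$ be a symmetric $p$-stable variable, with $\mathbb E\,e^{\mathrm i\tau S}=e^{-|\tau|^p}$. For $a\ge0$, put

$$\Gamma(a)=\mathbb E\min\{a|S|^p,\,32\}.$$

**Lemma 5.5.** *If $0\le b\le a\le1$, then $\Gamma(a)-\Gamma(b)\ge(a-b)/64$.*

*Proof.* The truncation inequality for characteristic functions gives, for $r>0$,

$$\Pr(|S|>2/r)\le\frac1r\int_{-r}^r\big(1-e^{-|\tau|^p}\big)\,d\tau\le2r^p .$$

Taking $r^p=2^p/32$ shows that $\Pr(|S|^p>32)\le1/4$.

Next let $r^p=1/32$, and let $Z$ be an independent standard normal variable. Computing $\mathbb E\,e^{\mathrm iZS/r}$ in both orders gives $\mathbb E\,e^{-S^2/(2r^2)}=\mathbb E\,e^{-32|Z|^p}$. Since $|Z|^p\ge\min\{1,Z^2\}$,

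$$\Pr(|S|\le r)\le e^{1/2}\,\mathbb E\,e^{-32|Z|^p}\le e^{1/2}\big(e^{-32}+65^{-1/2}\big)<1/4 .$$

So $1/32\le|S|^p\le32$ with probability at least $1/2$. On this event the minima defining $\Gamma(a)$ and $\Gamma(b)$ differ by at least $(a-b)/32$. Elsewhere their difference is nonnegative. $\square$

*Proof of Theorem 3.3.* First fix finitely many points $x_1,\dots,x_M$, and let $F_{iu}=|\langle a_u,x_i\rangle|^p$. Suppose that $I$ is $\delta$-shattered at some weights $\lambda'$, and put $\tilde a_u=(\lambda'_u)^{1/p}a_u$.

Fix $\sigma$ and multipliers satisfying (6). With independent copies $S_i$ of $S$, set

$$\xi^\pm=\sum_i(w_i^\pm)^{1/p}S_i\,x_i .$$

By stability, $\langle\tilde a_u,\xi^+\rangle$ has the law of $\alpha_u^{1/p}S$, and $\langle\tilde a_u,\xi^-\rangle$ has the law of $\beta_u^{1/p}S$. Write $g_u(\xi)=\min\{|\langle\tilde a_u,\xi\rangle|^p,32\}$. Lemma 5.5 gives

$$\mathbb E\sum_{u\in I}\sigma_u\big(g_u(\xi^+)-g_u(\xi^-)\big)=\sum_{u\in I}\sigma_u\big(\Gamma(\alpha_u)-\Gamma(\beta_u)\big)\ge\frac{\delta|I|}{64}. \tag{12}$$

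Let $\mathcal G$ be the class of vectors $\big(\mathbf I(\langle\tilde a_u,\zeta\rangle>r)\big)_{u\in I}$, for $\zeta\in\mathbb R^N$ and $r\in\mathbb R$. Its VC dimension is at most $N+1$. Put $\Phi(\sigma)=\max_{f\in\mathcal G}\sum_u\sigma_uf_u$. The identity

$$g_u(\xi)=\int_0^{32}\Big[\mathbf I\big(\langle\tilde a_u,\xi\rangle>r^{1/p}\big)+\mathbf I\big(\langle\tilde a_u,-\xi\rangle>r^{1/p}\big)\Big]dr$$

shows that the left side of (12) is at most $64(\Phi(\sigma)+\Phi(-\sigma))$. Averaging over $\sigma$ and using (10),

$$\delta|I|\le2^{13}C_0\sqrt{(N+1)|I|}.$$

Thus $\dim_\delta(F)=O(N/\delta^2)$. Theorem 4.1 gives sparsifiers with at most $k=O(N/\epsilon^2)$ nonzeros, where $k$ does not depend on $p$ or on the chosen points.

To pass to all of $\mathbb R^N$, discard the vectors $a_u$ that are zero. For each finite set $X\supseteq\{a_1,\dots,a_U\}$, consider the vectors $\mu$ with $\|\mu\|_0\le k$ that are $\epsilon$-sparsifiers on $X$. They form a nonempty closed set, which is bounded because of the inequalities at $x=a_u$. These compact sets have the finite intersection property, and any common point proves the theorem. $\square$

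## 6 Applications to voting classifiers, codes and constraints

We return to the classification problem of Section 1.

**Corollary 6.1.** *Let $F$ be the 0-1 matrix obtained by stacking the positive and negative parts of $H$, and let $0<\rho\le1$. Suppose that $\lambda$ has relative margin $\rho$ at all but $k$ observations. Then some vote with $O(t(F)/\rho^2)$ voters has relative margin $\rho/2$ at the same observations. After scaling, its objective value in (1) is at most $k+O(C\,t(F)/\rho^2)$.*

*Proof.* Take a $(\rho/3)$-sparsifier $\mu$. Write $|H_i|$ for the row of absolute values. Wherever (2) holds,

$$y_iH_i\mu\ \ge\ \tfrac{2\rho}{3}|H_i|\lambda\ \ge\ \frac{2\rho/3}{1+\rho/3}\,|H_i|\mu\ \ge\ \tfrac\rho2|H_i|\mu\ >\ 0 .\qquad\square$$

For explicit $H$ and rational $\lambda$ and $\rho$, Algorithm 1 finds such a vote. If $k=0$, a suitable $\lambda$ need not be supplied, since it can be computed from the linear constraints $y_iH_i\lambda\ge\rho|H_i|\lambda$ and $|H_i|\lambda\ge1$.

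Chain length is often easy to bound. By (4), intersecting the zero sets of the columns $u_1,u_2,\dots$ in turn produces a strictly decreasing sequence of sets of rows.

For example, let the observations range over $\{0,1\}^N$. Let each base classifier be $\pm(1-m(x))$ for a Boolean monomial $m$ of any order, so that it abstains exactly on a subcube. Intersections of subcubes can decrease at most $N+1$ times. Counting positive and negative voters separately gives $t(F)\le2N+2$, whereas the rank of $H$ can be $2^N$. Any such vote can therefore be reduced to $O(N/\rho^2)$ voters without changing a decision made with relative margin $\rho$. For the uncomplemented monomials of bounded order used in [12], chain length and rank on the full cube are comparable, and the corollary gives no gain over the rank bound.

The same reasoning applies outside classification.

**Corollary 6.2.** *Each of the following holds for arbitrary nonnegative weights.*

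*(a) A linear code of dimension $n$ over any field has $O(n/\epsilon^2)$ reweighted coordinates that preserve the weighted Hamming weight of every codeword to within $1\pm\epsilon$. The constant does not depend on the field.*

*(b) A hypergraph on $n$ vertices has $O(n/\epsilon^2)$ reweighted hyperedges that preserve, to within $1\pm\epsilon$, the weight cut by every partition of the vertices into any number of parts.*

*(c) A family of cosets of subgroups of a finite group $K$, not necessarily abelian, has $O(\log(2|K|)/\epsilon^2)$ reweighted members that preserve, to within $1\pm\epsilon$, the weight of the cosets avoiding each element.*

*Proof.* In (a), the common zero set of some coordinates is a subspace of the code, and each strict decrease lowers its dimension. There are only finitely many distinct rows, even over an infinite field. In (b), each hyperedge of a chain must join two connected components of the earlier hyperedges, so $t\le n-1$. In (c), a nonempty intersection of cosets is a coset, and each strict decrease at least halves its size. Theorem 3.1 now applies. $\square$

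More generally, take as rows the assignments to $n$ variables over a finite domain, and as columns all constraints of a given type. For each fixed $\epsilon$, Theorem 3.1 shows that the worst-case sparsifier size of the weighted constraint satisfaction problem equals its chain length up to a constant factor.

## 7 Discussion

For 0-1 matrices and fixed accuracy, triangular submatrices are, up to a constant factor, the only obstruction to preserving all tallies with few voters. This optimality is for each matrix in the worst case over weights. It is not an approximation guarantee for (1) on each labeled sample, and so it is consistent with the hardness results of [12].

The running time is polynomial in the size of the explicit matrix. For codes, hypergraphs and linear forms the rows are given implicitly, and there our results are existence theorems. The constants are large and have not been optimized, and we have not tested Algorithm 1 experimentally.

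Stable variables exist only for $p\le2$. Theorem 4.1 holds for every nonnegative matrix, however, so a bound of $O_p(N^{p/2}/\delta^2)$ on the size of shattered sets would remove the logarithmic factors for all $p>2$ as well. We leave this question open.
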